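# When Can a Linear Threshold Be Certified?

Claude

*Autonomous unpublished manuscript*

## Sharp Adequacy Boundaries for Polynomial Response Surfaces under Rotatable Designs

### Abstract

A threshold in several factors is often reported as the distance at which a tangent plane reaches a target. Hait (2026) proposed a test of the adequacy of such a report for one factor and left the vector case open. We determine when adequacy can be certified with $p$ factors. We assume Gaussian errors of known variance, a rotatable design, and a tolerance smaller than a factor of two.

For a quadratic surface with Hessian $H$ and coefficient standard error $\sigma$, let $\lambda_s>\lambda_{\max}(H)$ solve $\sigma\|(\lambda_s-H)^{-1}\|_F=s$. Enlarge the surface by one coordinate of curvature $\lambda_s$. For $s<1$, the maximum of the enlarged surface over a ball is estimable at the parametric rate, with constants free of $p$ and $H$. The estimator yields an explicit finite-sample lower confidence limit for the true crossing distance. For $s>1$, no test can reliably exclude a real surface that rises essentially as high as the enlarged one.

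This gives a sharp boundary, surface by surface, when the gap and the gradient length are estimated precisely. With fixed margins, an adequate threshold is certifiable if the enlarged surface stays within tolerance for some $s<1$. It is not certifiable if that surface crosses too early for some $s>1$. A test needing no knowledge of the surface reaches the boundary whenever the gradient ray crosses within tolerance or the enlargement does not move the crossing. Under exact linearity the critical sample size has a closed form.

We also find the boundary against the true crossing of surfaces of any fixed degree, when the truth is linear, $p\to\infty$, and the top-degree estimation error dominates. It is determined by the high-temperature region of a spherical spin glass.

## 1 Introduction

Let $F(h)$ be the mean response at displacement $h\in\mathbb R^p$ from a reference point, minus a target. Write $a=F(0)$ and $g=\nabla F(0)$. The linear threshold, the nearest true crossing, and their log ratio are

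$$d_1=\frac{|a|}{|g|},\qquad d^*=\inf\{|h|:F(h)\ge0\},\qquad \Theta=\log\frac{d^*}{d_1}.\tag{1}$$

For one factor and quadratic $F$, $\Theta$ is the curvature-overstatement parameter of Hait (2026). That paper argued that a linear threshold should be reported only after a test has affirmed $|\Theta|<\delta$. It named vector arguments and higher-order terms as open directions.

Several factors bring a new obstacle. To affirm adequacy one must exclude an early crossing in every direction, including directions that the data cannot locate. A surface may be exactly linear, and the response at any prespecified point may be estimated precisely, while adequacy still cannot be established. This paper computes how much curvature the noise can conceal and constructs tests that allow for just that amount.

**Convention.** The target is a ceiling, so $a<0$ means that the reference point is safe. Negative $\Theta$ means that the surface reaches the ceiling earlier than the tangent plane does. Distances are measured in the metric in which the design is rotatable.

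**Contribution.** For quadratic surfaces in the Gaussian model of Section 3, we (i) give a finite-sample lower confidence limit for $d^*$ that is valid for every dimension, slope and Hessian; (ii) identify what the underlying statistic estimates, with a dimension-free error bound; (iii) prove a matching impossibility result at every surface; and (iv) deduce the adequacy boundary under the precision condition (15). For any fixed degree, we (v) find the boundary at a linear truth under the noise condition (17).

## 2 Background and methodological context

### 2.1 Thresholds and ridge analysis

The distance $d^*$ is the reliability index of Hasofer and Lind (1974). For a quadratic surface it is found by maximizing over balls, which is ridge analysis (Draper, 1963) or the trust-region problem (Moré and Sorensen, 1983). Carter et al. (1986) and Peterson (1993) obtain confidence bounds for this maximum from simultaneous confidence regions. Our test combines intersection–union reasoning (Berger and Hsu, 1996) with maximization over a confidence set for nuisance parameters (Berger and Boos, 1994).

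### 2.2 Spiked random matrices

Weak rank-one perturbations do not produce outlying eigenvalues (Baik et al., 2005). For a Wigner matrix with a general deterministic part, the transition occurs at the value we call $\lambda_1$ (Biane, 1997; Capitaine et al., 2011). Onatski et al. (2013) and Perry et al. (2018) prove that weak spikes are undetectable. Our lower bound uses the second-moment method, with a prior adapted to $H$. Thépaut and Verzelen (2021) find the worst-case rate for estimating an operator norm.

Resolvent corrections are established tools for removing high-dimensional bias (Mestre, 2008), and El Karoui (2010) studies that bias in quadratic programs. Our accuracy proof uses the random characteristics of von Soosten and Warzel (2019).

### 2.3 Spiked tensors and spin glasses

Detection of a spiked tensor is tied to the high-temperature phase of a spherical spin glass (Jagannath et al., 2020). We use the free-energy formula of Crisanti and Sommers (1992), proved by Talagrand (2006) and Chen (2013). We also use a band argument of Huang and Sellke (2023).

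### 2.4 Positioning of the contribution

The spectral transition and the spin-glass criterion are known. We know of no earlier sharp boundary for certifying a level crossing. That problem has a null hypothesis containing all inadequate surfaces, with no restriction on rank, norm or spectrum. The new results are the boundaries themselves, tests valid over this whole null, and the dimension-free estimation theorem.

## 3 Framework and definition

Until Section 7 the surface is quadratic:

$$F(h)=a+g^\top h+\tfrac12h^\top Hh.\tag{2}$$

We observe $F(h_i)$, $i\le n$, with independent $N(0,\sigma_e^2)$ errors, where $\sigma_e$ is known. The design is nonsingular and rotatable (Box and Hunter, 1957). That is, for each unit vector $u$ the first four design moments of $u^\top h_i$ are $0,\nu_2,0,3\nu_4$. Choose the unit of length so that $\nu_2=\nu_4=\nu$, and put $\sigma^2=\sigma_e^2/(n\nu)$.

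The design average of $F^2$ is
$$a^2+\nu\{a\operatorname{tr}H+|g|^2+\tfrac14(\operatorname{tr}H)^2+\tfrac12\operatorname{tr}H^2\}.$$
The least-squares estimates, which are sufficient, therefore satisfy

$$\hat a=a+\zeta_0,\qquad \hat g=g+\sigma N,\qquad \hat H=H+\sigma G_0+\zeta_1I.\tag{3}$$

Here $N$ is a standard normal vector. The matrix $G_0$ is the traceless part of a symmetric Gaussian matrix $G$ whose entries have variance 1 off the diagonal and 2 on it. The pair $(\zeta_0,\zeta_1)$ is centered normal, and $N$, $G_0$ and this pair are independent.

We assume that $\zeta_0$ and $\zeta_1$ have standard deviations at most $\kappa\sigma$ for a fixed $\kappa$. If a fraction $f$ of the runs is at the center and the rest lie on one sphere, $\kappa^2=3/f$ suffices. Then
$$se(r):=\max_{|h|\le r}\operatorname{sd}\hat F(h)\le(\kappa+1)\sigma(1+r^2).$$

**Definition 1 (certifiability).** Fix $0<\delta<\log2$ and $0<\alpha<1$. A surface is *adequate* if $a<0$, $g\ne0$ and $|\Theta|<\delta$. The null hypothesis consists of all other surfaces. Along a sequence of surfaces and designs, adequacy is *certifiable* if some level-$\alpha$ tests have power tending to one.

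The tests may be tailored to the sequence, so non-certifiability is a strong conclusion.

**Definition 2 (enlarged surface).** For $s>0$, let $\lambda_s>\lambda_{\max}(H)$ be the unique solution of

$$\sigma\|(\lambda_s-H)^{-1}\|_F=s.\tag{4}$$

Put

$$v(r)=\max_{|h|\le r}F(h),\qquad v_s(r)=\max_{|h|^2+t^2\le r^2}\{F(h)+\tfrac12\lambda_st^2\}.\tag{5}$$

The crossing distance of the enlarged surface is $r_s=\inf\{r:v_s(r)\ge0\}$, and $\Theta_s=\log(r_s/d_1)$.

Thus $\Theta_s\le\Theta$, and $\Theta_s$ is nondecreasing in $s$.

## 4 Structural theory

For $\lambda>\lambda_{\max}(H)$ let
$$D_r(\lambda)=a+\tfrac12\lambda_+r^2+\tfrac12g^\top(\lambda-H)^{-1}g,$$
where $\lambda_+=\max(\lambda,0)$.

**Theorem 1.** Let $r>0$.

(i) We have
$$v(r)=\inf_{\lambda>\lambda_{\max}(H)}D_r(\lambda),\qquad v_s(r)=\min_{\lambda\ge\lambda_s}D_r(\lambda).\tag{6}$$
With $\mu=(\lambda_s)_+$, $\ell_s=|(\mu-H)^{-1}g|$ and $r_0=\min(r,\ell_s)$,
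$$v_s(r)=v(r_0)+\tfrac12\mu(r^2-r_0^2).\tag{7}$$

(ii) For $s<s'$, at radius $r$,
$$s'(v_{s'}-v)\le s(v_s-v),\qquad 0\le v_s-v_{s'}\le\tfrac12\sigma\sqrt p\,r^2\Big(\frac1s-\frac1{s'}\Big).\tag{8}$$

(iii) The ratio $\{v(r)-a\}/r^2$ is nonincreasing, and $\{v(r)-a-r|g|\}/r^2$ is nondecreasing. The same holds for $v_s$.

By (7), the enlargement has no effect up to radius $\ell_s$.

For $a<0$ and $g\neq0$, define the scale-free profiles $V(x)=v(xd_1)/|a|$ and $V_s(x)=v_s(xd_1)/|a|$. Let $\psi(x)=(x-1)/x^2$.

**Corollary 1 (the factor two).** For $0<x<x'$,
$$\frac{V(x')}{x'^2}-\frac{V(x)}{x^2}\ge\psi(x')-\psi(x),\tag{9}$$
and likewise for $V_s$.

*Proofs.* Appendix, Proof A.1.

The function $\psi$ increases strictly on $(0,2]$. In any dimension, therefore, the profile $v$ cannot reach zero tangentially before distance $2d_1$. This part of the scalar $\log2$ bound survives, and it converts margins in distance into margins in response.

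## 5 Sampling theory

### 5.1 A finite-sample confidence limit

Fix $s\in(0,1)$ and put $Q=s^2/(1-s^2)$. For $z>\lambda_{\max}(\hat H)$ let
$$R(z)=(z-\hat H)^{-1},\qquad \omega(z)=z-\sigma^2\operatorname{tr}R(z).$$
Let $z_s$ solve $\sigma^2\operatorname{tr}R(z_s)^2=Q$, and define

$$\hat D_r(z)=\hat a+\tfrac12\omega(z)_+r^2+\tfrac12\{\hat g^\top R(z)\hat g-\sigma^2\operatorname{tr}R(z)\},\qquad \hat v_s(r)=\inf_{z\ge z_s}\hat D_r(z).\tag{10}$$

Computing this takes one eigendecomposition and a scalar minimization.

**Theorem 2.** Let
$$\bar v(r)=\hat v_s(r)+\Phi^{-1}(1-\alpha/2)\,se(r)+\tfrac12\sigma\sqrt Q\,\big\{1+2\sqrt{\log(2/\alpha)}\big\}(1+r^2).\tag{11}$$
For every $p$, every $(a,g,H)$ and every $r\ge0$, $\Pr\{v(r)\le\bar v(r)\}\ge1-\alpha$. Consequently $\inf\{r:\bar v(r)\ge0\}$ is a lower $1-\alpha$ confidence limit for $d^*$.

*Proof.* Appendix, Proof A.2.

Weak slopes, tangencies and repeated eigenvalues are all covered.

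### 5.2 Dimension-free accuracy

**Theorem 3.** For $s,\beta\in(0,1)$ there is $C=C(s,\beta,\kappa)$ such that, for every $p$, every $(a,g,H)$ and every $r>0$,
$$\Pr\{|\hat v_s(r)-v_s(r)|>C\sigma(1+r^2)\}\le\beta .$$

*Proof.* Appendix, Proof A.3.

This is the order of the error bound for the response at a single prespecified point. For $r\le\ell_s$ the estimand is $v(r)$ itself. By comparison, maximizing the fitted surface can produce an error of order $\sigma\sqrt p\,r^2$.

### 5.3 Curvature that cannot be excluded

**Theorem 4.** Let $s>1$ and $B_s=(1-s^{-2})^{-1/2}-1$. For every $(a,g,H)$ there is a finite family of Hessians $\tilde H$ with two properties. Each satisfies
$$v(r;a,g,\tilde H)\ge v_s(r;a,g,H)-\frac{\sigma r^2}{2\sqrt p}\quad\text{for all }r.\tag{12}$$
The uniform mixture of their data distributions has $\chi^2$ divergence at most $B_s$ from the distribution under $(a,g,H)$.

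Hence a test that rejects with probability at most $\alpha$ at every $(a,g,\tilde H)$ has power $\pi$ at $(a,g,H)$ satisfying
$$(\pi-\alpha)_+^2\le B_s\,\pi(1-\pi).\tag{13}$$

*Proof.* Appendix, Proof A.4.

Inequality (13) keeps the power away from one for each $s>1$, and its upper limit tends to $\alpha$ as $s\to\infty$.

Theorem 3 fails for every $s>1$, whatever the estimator. To see this, apply Theorem 4 at $g=0$, $H=0$ with an index in $(1,s)$. The perturbations raise $v_s$ by order $\sigma\sqrt p\,r^2$ while the divergence stays bounded.

## 6 Adequacy inference

Adequacy requires both that no crossing occurs too early and that some crossing occurs in time. Theorem 2 addresses the first requirement. For the second, put $s'=(1+s)/2$ and
$$\tilde v=\frac{s'\hat v_{s'}-s\hat v_s}{s'-s}.$$
By (8) and Theorem 3, there are constants $C_j=C_j(s,\alpha,\kappa)$ such that
$$\Pr\{\tilde v(r)-C_j\sigma(1+r^2)>v(r)\}\le\alpha2^{-j-1}$$
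for every surface and radius. Enumerate the rationals in $(0,1]$ as $t_1,t_2,\dots$ and set

$$\underline v(r;a',\gamma)=\sup_j\Big[a'+r\gamma+t_j^{-2}\{\tilde v(t_jr)-C_j\sigma(1+r^2)-a'-t_jr\gamma\}\Big].\tag{14}$$

**Algorithm 1.** Given $\delta$, $\alpha$ and $s<1$:

1. Put $\hat\gamma^2=(|\hat g|^2-p\sigma^2)_+$. Let $\mathcal C$ consist of the pairs $(a',\gamma)$, $\gamma\ge0$, with
$$|\hat a-a'|\le2\kappa\sigma/\sqrt\alpha,\qquad |\hat\gamma^2-\gamma^2|\le2\sqrt{(2p\sigma^4+4\sigma^2\gamma^2)/\alpha}.$$
2. Compute $\bar v$ from (11), with $\alpha/2$ in place of $\alpha$.
3. Affirm adequacy if every pair in $\mathcal C$ has $a'<0<\gamma$ and, with $d=|a'|/\gamma$,
$$\bar v(e^{-\delta}d)<0<\underline v(e^{\delta}d;a',\gamma).$$

Consider sequences of problems with $a<0$, $g\ne0$, arbitrary $p$ and $H$, and

$$\frac{\sigma(1+d_1^2)}{|a|}\to0,\qquad\frac{\sigma^2\sqrt p}{|g|^2}\to0.\tag{15}$$

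These conditions ensure that the response at one point near the threshold is estimated with error $o(|a|)$, and that $|g|$ is estimated with vanishing relative error.

**Theorem 5 (adequacy boundary).** Algorithm 1 has level $\alpha$ for every $n$ and $p$. Under (15) the following hold.

(i) If $\limsup\Theta_s<-\delta$ for some $s>1$, adequacy is not certifiable. The power of every level-$\alpha$ test eventually obeys (13).

(ii) If $\liminf\Theta_s>-\delta$ for some $s<1$ and $\limsup\Theta<\delta$, adequacy is certifiable.

(iii) In case (ii), Algorithm 1 with that $s$ has power tending to one if either (a) $\Theta-\Theta_s\to0$, or (b) the ray in direction $g$ reaches the target within distance $x_3d_1$ for a fixed $x_3<e^\delta$.

*Proof.* Appendix, Proof A.5.

Define the dimensionless noise index
$$U=\frac{\sigma\sqrt p\,|a|}{|g|^2}.$$
If $U$ is bounded, (8) and (9) show that the conditions on $\Theta_s$ reduce to $\limsup\Theta_1<-\delta$ and $\liminf\Theta_1>-\delta$.

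**Corollary 2 (exact linearity).** If $H=0$, then $e^{2\Theta_s}=1-(1-s/U)_+^2$. Put
$$U_\delta=\big(1-\sqrt{1-e^{-2\delta}}\big)^{-1}.$$
Under (15), Algorithm 1 with $s$ close enough to one certifies adequacy if $\limsup U<U_\delta$. No test does so if $\liminf U>U_\delta$. The critical sample size is
$$n^*=\frac{p\,\sigma_e^2a^2}{\nu|g|^4}\Big(1-\sqrt{1-e^{-2\delta}}\Big)^2.\tag{16}$$

The last factor stays bounded as $\delta\downarrow0$: in this limit regime, $U\le1$ suffices for every fixed tolerance. The boundary also arises at ordinary signal strengths. A design with center runs and one sphere has radius $\sqrt{p+2}$ in our units. If $d_1$ is comparable to that radius and $|g|$ to $\sigma_e$, then $n^*$ is comparable to the number of coefficients.

**Corollary 3 (other designs).** Suppose a design has information matrix $J$ with $c_1J_0\preceq J\preceq c_2J_0$, where $c_1,c_2>0$ are fixed and $J_0$ is the information matrix of (3). Under (15), the non-certifiability in Theorem 5(i) holds with $s>\sqrt{c_2}$, and Theorem 5(ii) holds with $s<\sqrt{c_1}$. Asymptotically rotatable designs therefore have the same boundary.

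*Proofs.* Appendix, Proof A.6.

## 7 Adequacy against the true threshold in any degree

Now let $F$ range over all polynomials of a fixed degree at most $k$, where $k\ge2$. In Definition 1, $d^*$ remains the true nearest crossing.

In a rotatable design of order $k$, the least-squares error $Z=\hat F-F$ is a centered Gaussian polynomial with an orthogonally invariant law. Write $Z=Z^\star+Z^\circ$, where $Z^\star$ is its homogeneous harmonic component of degree $k$. Invariance makes the two terms independent.

Suppose the truth is linear, and choose units so that it is $F^{\rm lin}(h)=-1+u^\top h$ with $|u|=1$. Assume that $p\to\infty$ and

$$p\operatorname{Var}Z^\star(u)\to\tau^2\in(0,\infty),\qquad p\max_{|h|\le2}\operatorname{Var}Z^\circ(h)\to0.\tag{17}$$

For example, spread the runs rotatably, in fixed proportions, over more than $k/2$ spheres of fixed positive radii. Harmonics of degree $j$ then contribute variance of order $\sigma_e^2p^j/n$. The first condition in (17) implies the second, and $\tau^2=\lim\sigma_e^2p^{k+1}/(k!\sum_i|h_i|^{2k})$.

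Let $c_j(m,\rho)=\binom kj^{1/2}|m|^{k-j}\rho^j$, and define

$$\mathcal R=\Big\{(\theta_2,\dots,\theta_k):\ \sum_{j=2}^k\theta_j^2t^j\le-t-\log(1-t)\ \text{ for }0\le t<1\Big\},\tag{18}$$

$$W(\tau)=\max\Big\{m+\tau\sum_{j=2}^kc_j(m,\rho)\theta_j:\ m^2+\rho^2\le e^{-2\delta},\ \rho\ge0,\ \theta\in\mathcal R\Big\}.\tag{19}$$

**Theorem 6.** Under (17), adequacy is certifiable at $F^{\rm lin}$ if $W(\tau)<1$. It is not certifiable if $W(\tau)>1$.

*Proof.* Appendix, Proof A.7.

The function $W$ is convex and unbounded, with $W(0)=e^{-\delta}$. Exactly one value of $\tau$ is therefore left undecided.

For $k=2$ we have $\mathcal R=\{\theta_2^2\le1/2\}$ and $\tau=U/\sqrt2$, which recovers $U_\delta$. For $k\ge3$ the concealed perturbation can combine several orders of curvature across the gradient direction. Condition (18) states which combinations escape detection.

## 8 Numerical illustration

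Take $H=0$, with $p\to\infty$, $d_1\to\infty$ and $U$ fixed. By (6) and the semicircle law, the profile of the fitted quadratic converges to $-1+x\sqrt{1+U^2x^2}$ (compare Fyodorov and Le Doussal, 2014). Its crossing ratio therefore converges to $\{2/(1+\sqrt{1+4U^2})\}^{1/2}$, although the true ratio is one.

**Table 1.** Limiting distance ratios for an exactly linear surface. Entries are evaluated formulas, not simulations.

| $U$ | 0.25 | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| Fitted quadratic | 0.972 | 0.910 | 0.786 | 0.693 | 0.625 | 0.531 |
| Best certifiable lower limit, $e^{\Theta_1}$ | 1 | 1 | 1 | 0.943 | 0.866 | 0.745 |

With $\delta=\log1.10$, certification is possible for $U<1.714$. The fitted ratio enters the tolerance band only for $U<0.504$, which takes about 11.6 times as many runs. In the other direction, (13) with $s=1.2$ shows that for $n\le0.69\,n^*$ no level-0.05 test has limiting power above one half.

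## 9 Discussion

With many factors, the adequacy of a linear threshold and the possibility of demonstrating it are governed by different quantities, $\Theta$ and $\Theta_1$. They agree when the crossing lies within radius $\ell_1$. Beyond that radius, curvature too weak to detect can move the crossing by a fixed percentage.

The results have limits. They assume Gaussian errors, known variance, and enough runs to fit the polynomial. The lower confidence limit of Theorem 2 is explicit, but the constants $C_j$ on the other side of Algorithm 1 are not optimized. Because $Q$ diverges as $s\uparrow1$, large $p$ is needed to approach the boundary. When both conditions of Theorem 5(iii) fail, our certifying test uses a point chosen with the surface in mind. Theorem 6 treats only a linear truth, and its test is tailored to that truth and is not computationally efficient. Behavior exactly at either boundary remains open.

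## Appendix: Mathematical proofs

### Proof A.1: Theorem 1 and Corollary 1

(i) A maximizer $h$ of $F$ on the ball satisfies, for some $\lambda\ge0$,
$$(\lambda-H)h=g,\qquad\lambda-H\succeq0,\qquad\lambda(r^2-|h|^2)=0\tag{A1}$$
(Moré and Sorensen, 1983). These conditions give $D_r(\lambda+\epsilon)\le F(h)+\epsilon r^2/2$ for $\epsilon>0$. Conversely, for each $\lambda'>\lambda_{\max}(H)$,
$$F(h)\le F(h)+\tfrac12(\lambda'_+r^2-\lambda'|h|^2)\le D_r(\lambda').$$
This proves the first formula in (6). The second is the first applied to the enlarged surface.

Write $h(\lambda)=(\lambda-H)^{-1}g$. The function $D_r$ is convex. It is nonincreasing for $\lambda<0$ and has derivative $\frac12(r^2-|h(\lambda)|^2)$ for $\lambda>0$.

If $r\le\ell_s$, some $\lambda^\circ\ge\mu$ has $|h(\lambda^\circ)|=r$. Then $D_r(\lambda^\circ)=F(h(\lambda^\circ))$, so $v_s(r)=v(r)$. Otherwise the minimum is at $\lambda^\circ=\mu$. It equals $F(h(\mu))+\frac12\mu(r^2-\ell_s^2)$, and $F(h(\mu))=v(\ell_s)$. This proves (7). In both cases $|h(\lambda^\circ)|\le r$.

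(ii) The function $t\mapsto\inf_{\lambda\ge t}D_r(\lambda)$ is convex, has slope in $[0,r^2/2]$, and tends to $v(r)$ as $t\downarrow\lambda_{\max}$. The product $(\lambda-\lambda_{\max})\|(\lambda-H)^{-1}\|_F$ is nondecreasing, so
$$s'(\lambda_{s'}-\lambda_{\max})\le s(\lambda_s-\lambda_{\max}).$$
Convexity gives the first inequality.

Put $y_j(\lambda)=\operatorname{tr}(\lambda-H)^{-j}$. The power-mean inequality gives $(y_2^{-1/2})'=y_3y_2^{-3/2}\ge p^{-1/2}$. Hence $\lambda_s-\lambda_{s'}\le\sigma\sqrt p\,(1/s-1/s')$, which gives the second.

(iii) We have
$$\frac{v(r)-a}{r^2}=\max_{|w|\le1,\ g^\top w\ge0}\Big\{\frac{g^\top w}r+\tfrac12w^\top Hw\Big\}.$$
Each term is nonincreasing in $r$, and becomes nondecreasing after $|g|/r$ is subtracted. The same argument applies to the enlarged surface. Rescaling gives (9). ∎

### Proof A.2: Theorem 2

Rescale the response so that $\sigma=1$. Fix a unit vector $u$. Let $\hat H_\perp$ be the compression of $\hat H$ to $u^\perp$, with resolvent $R_\perp$. We claim that if $\gamma$ is standard normal on $u^\perp$ and independent of $\hat H_\perp$, then for $x>0$

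$$\Pr\Big[\sup_{z\ge z_s}\{\operatorname{tr}R(z)-\gamma^\top R_\perp(z)\gamma\}>\sqrt Q(1+2\sqrt x)\Big]\le e^{-x}.\tag{A2}$$

For $z\ge z_s$, interlacing gives $\operatorname{tr}R\le\operatorname{tr}R_\perp+\sqrt Q$ and $\operatorname{tr}R_\perp^2\le Q$. This settles $p=1$. For $p>1$ it shows that the solution $z_\perp$ of $\operatorname{tr}R_\perp^2=Q$ satisfies $z_\perp\le z_s$.

Condition on $\hat H_\perp$ and list its eigenvalues $\eta_i$ in increasing order. In its eigenbasis,
$$\operatorname{tr}R_\perp(z)-\gamma^\top R_\perp(z)\gamma=\sum_i\frac{z_\perp-\eta_i}{z-\eta_i}\cdot\frac{1-\gamma_i^2}{z_\perp-\eta_i}.$$
The first factors lie in $(0,1]$ and are nonincreasing in $i$. By summation by parts, the sum is at most $\max_{l\ge0}S_l$, where $S_l$ are the partial sums of the second factors. These do not depend on $z$. Since $Ee^{t(1-\gamma_i^2)}\le e^{t^2}$ for $t\ge0$, Doob's inequality gives $\Pr(\max_lS_l>2\sqrt{Qx})\le e^{-x}$. This proves (A2).

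Let $h$ maximize $F$ on the ball. Choose $u$ so that $h$ and $g+Hh$ are both multiples of $u$. This is possible by (A1), and trivially when $r=0$. The projection of $\hat g+\hat Hh$ on $u^\perp$ then equals $\sqrt{1+|h|^2}\,\gamma$, with $\gamma$ as above.

In the identity $\frac12\hat g^\top R\hat g=\max_y\{\hat g^\top y-\frac12y^\top(z-\hat H)y\}$, restrict $y$ to $h+u^\perp$. Using $\omega_+r^2\ge\omega|h|^2$, we obtain
$$\hat D_r(z)\ge\hat F(h)-\tfrac12(1+|h|^2)\{\operatorname{tr}R(z)-\gamma^\top R_\perp(z)\gamma\}.$$
The variable $\hat F(h)$ is normal, with mean $v(r)$ and standard deviation at most $se(r)$. Apply (A2) with $x=\log(2/\alpha)$ and take a union bound. The statement about $d^*$ follows by taking $r=d^*$ when it is finite. ∎

### Proof A.3: Theorem 3

Again set $\sigma=1$. Finitely many exceptional events occur below. Each is given a sufficiently small probability by enlarging constants that depend only on $(s,\beta,\kappa)$. Put $y^*=(1+s^2)/2$, and keep the notation $y_j(\lambda)$ and $h(\lambda)$ of Proof A.1.

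**Lemma A.** For $\beta'>0$ there are $c_0,C_0>0$, depending only on $(s,\beta',\kappa)$, with the following property. Suppose $\lambda>\lambda_{\max}(H)$, $y_2=y_2(\lambda)\le y^*$ and $y_3=y_3(\lambda)\le c_0$. Then with probability at least $1-\beta'$, some $z>\lambda_{\max}(\hat H)$ satisfies
$$|\omega(z)-\lambda|\le C_0,\qquad\Big|\operatorname{tr}R(z)^2-\frac{y_2}{1-y_2}\Big|\le C_0y_3,$$
$$|\hat g^\top R(z)\hat g-\operatorname{tr}R(z)-g^\top h(\lambda)|\le C_0(1+|h(\lambda)|^2).$$

*Proof.* Write $\hat H=H+G+\zeta'I$, where $\zeta'=\zeta_1-\operatorname{tr}G/p$ has standard deviation at most $\kappa+\sqrt2$. Shifting both $z$ and $\hat H$ by $\zeta'$ preserves $R$ and shifts $\omega$ by $\zeta'$. It therefore suffices to treat $\hat H=H+G$.

Let $G_t$ be a symmetric matrix Brownian motion started at zero with $G_1=G$. Define $R_t=(z(t)-H-G_t)^{-1}$, where $z(0)=\lambda$ and $\dot z(t)=\operatorname{tr}R_t$. Put $m_j=\operatorname{tr}R_t^j$ and $\phi_j=g^\top R_t^jg$.

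Stop at time 1, or earlier if $m_2$ reaches $M=1+y^*/(1-y^*)$. Until then $0\prec R_t\preceq\sqrt M$, so the process is well defined. For symmetric $X$ we have $dG\,X\,dG=(\operatorname{tr}X+X)\,dt$. Itô's formula gives
$$dR=R\,dG\,R+R^3dt,$$
and hence
$$\begin{aligned}
dm_1&=\operatorname{tr}(R^2dG)+m_3\,dt,\\
dm_2&=2\operatorname{tr}(R^3dG)+(m_2^2+3m_4)\,dt,\\
dm_3&=3\operatorname{tr}(R^4dG)+(3m_2m_3+6m_5)\,dt,\\
d\phi_1&=g^\top R\,dG\,Rg+\phi_3\,dt,\\
d\phi_2&=2g^\top R^2dG\,Rg+(m_2\phi_2+3\phi_4)\,dt.
\end{aligned}$$

The stopped processes $e^{-9Mt}m_3$ and $e^{-4Mt}\phi_2$ are nonnegative supermartingales. Outside a small event, therefore, $\sup m_3\le Cy_3$ and $\sup\phi_2\le C|h(\lambda)|^2$.

The martingale parts of $m_1$, $m_2$ and $\phi_1$ have quadratic variation rates $2m_4\le2M^2$, $8m_6\le8m_3^2$ and $2\phi_2^2$. A continuous martingale $X$ started at zero obeys
$$\Pr(\sup|X|>xb,\ \langle X\rangle\le b^2)\le2e^{-x^2/2}.$$
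For the drifts, $m_3\le M^{3/2}$, $m_4\le\sqrt M\,m_3$ and $\phi_3\le\sqrt M\,\phi_2$. Outside another small event, up to the stopping time,
$$|m_1(t)-m_1(0)|\le C,\qquad|\phi_1(t)-\phi_1(0)|\le C|h(\lambda)|^2,\qquad\Big|m_2(t)-y_2-\int_0^tm_2^2\Big|\le Cy_3.$$

Gronwall's inequality gives $|m_2(t)-y_2/(1-ty_2)|\le Ce^{2M}y_3$. For small $c_0$ this is less than one, so the process reaches time 1. Take $z=z(1)$. Then $\omega(z)-\lambda=\int_0^1\{m_1(t)-m_1(1)\}\,dt$ is bounded. Finally, given $G$, the variable $\hat g^\top R\hat g-\operatorname{tr}R$ has mean $\phi_1(1)$ and variance $4\phi_2(1)+2m_2(1)$. Chebyshev's inequality completes the proof. ∎

*Upper bound.* Let $K=\max(C_0,1/c_0)$ and $\lambda=\lambda^\circ+K$, with $\lambda^\circ$ from Proof A.1. Then $y_3(\lambda)\le y_2(\lambda)/K\le c_0$ and $|h(\lambda)|\le r$. Since $y_2'=-2y_3$ and $y_3$ decreases, $y_2(\lambda)\le s^2-2Ky_3(\lambda)$.

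The map $y\mapsto y/(1-y)$ has slope at least one. The point $z$ of Lemma A therefore has $\operatorname{tr}R(z)^2\le Q$, that is, $z\ge z_s$. Thus
$$\hat v_s(r)\le\hat D_r(z)\le D_r(\lambda)+C(1+r^2)\le v_s(r)+C'(1+r^2).$$

*Lower bound.* We first show that, outside a small event,
$$\omega(z_s)\ge\lambda_s-C.\tag{A3}$$

Suppose $\lambda_s-\lambda_{\max}>K'$, where $K'$ is a sufficiently large constant, and put $\lambda=\lambda_s-K$. The eigenvalues of $(\lambda-H)^{-1}$ exceed those of $(\lambda_s-H)^{-1}$ by a factor of at most $(1-K/K')^{-1}$. Hence $y_2(\lambda)\le y^*$ and $y_3(\lambda)\le\min\{c_0,2y_3(\lambda_s)\}$. It follows that $y_2(\lambda)\ge s^2+Ky_3(\lambda)$. Lemma A now gives $z\le z_s$, and (A3) follows because $\omega$ increases.

If instead $\lambda_s-\lambda_{\max}\le K'$, let $u$ be a top eigenvector of $H$, and let $\gamma$ be the projection of $\hat Hu$ on $u^\perp$. The Schur complement gives $z_s-u^\top\hat Hu\ge\gamma^\top R_\perp(z_s)\gamma$. By (A2), $\omega(z_s)\ge u^\top\hat Hu-C\ge\lambda_{\max}-C'$, and (A3) follows again.

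With $r_0$ from (7), we have
$$\hat D_r(z)=\hat D_{r_0}(z)+\tfrac12\omega(z)_+(r^2-r_0^2).$$
Apply Theorem 2 at radius $r_0$ to the first term and (A3) to the second. For all $z\ge z_s$,
$$\hat D_r(z)\ge v(r_0)+\tfrac12\mu(r^2-r_0^2)-C(1+r^2)=v_s(r)-C(1+r^2).\qquad∎$$

### Proof A.4: Theorem 4

Let $H$ have eigenpairs $(\eta_i,u_i)$. Put
$$b_i=\frac{\sigma^2}{s^2(\lambda_s-\eta_i)},\qquad w=\sum_i\epsilon_i\sqrt{b_i}\,u_i,\qquad\tilde H=H+ww^\top-\frac{|w|^2}pI,$$
where the $\epsilon_i$ are independent uniform signs. By (4), $\sum b_i^2=\sigma^2/s^2$ and $w^\top(\lambda_s-H)^{-1}w=1$.

The last identity makes $\lambda_s$ an eigenvalue of $H+ww^\top$. Since also $H+ww^\top\succeq H$, formula (6) gives $v(r;a,g,H+ww^\top)\ge v_s(r)$. By Cauchy–Schwarz, $|w|^2/p\le\sigma/\sqrt p$. This proves (12).

The perturbation $\Delta=\tilde H-H$ is traceless, so it changes only the law of the traceless part of $\hat H$. Let $L$ be the likelihood ratio of the mixture, let primes denote independent copies, and let $X$ be standard normal. Then
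$$EL^2=E\,e^{\operatorname{tr}(\Delta\Delta')/(2\sigma^2)}\le E\,e^{(w^\top w')^2/(2\sigma^2)}=E\prod_i\cosh(Xb_i/\sigma)\le E\,e^{X^2/(2s^2)}=1+B_s.$$
For a test $\varphi$ we have $\pi-\alpha\le-\operatorname{Cov}(L,\varphi)$ and $\operatorname{Var}\varphi\le\pi(1-\pi)$. Cauchy–Schwarz gives (13). ∎

### Proof A.5: Theorem 5

Write $x_\pm=e^{\pm\delta}$, so that $1/2<x_-<x_+<2$.

*Level.* By Chebyshev's inequality, $\mathcal C$ contains $(a,|g|)$ with probability at least $1-\alpha/2$. On that event the algorithm can affirm only if $a<0$ and $g\neq0$.

If $\Theta\le-\delta$, affirmation then requires $\bar v(x_-d_1)<0\le v(x_-d_1)$. This has probability at most $\alpha/2$ by Theorem 2. If $\Theta\ge\delta$, it requires $\underline v(x_+d_1;a,|g|)>0\ge v(x_+d_1)$. By Theorem 1(iii), this has probability at most $\sum_j\alpha2^{-j-1}=\alpha/2$.

*Part (i).* Eventually $V_s(x_1)\ge0$ for a fixed $x_1<x_-$. By (9), $V_s(x_-)$ is bounded below by a positive constant. By (12) and (15), every $(a,g,\tilde H)$ is eventually in the null. Apply (13).

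*The early-crossing check in (ii) and (iii).* By (15), $a'/a\to1$ and $\gamma/|g|\to1$ in probability, uniformly over $\mathcal C$. Choose fixed $x_-<x_1<x_2<2$ with $V_s(x_2)<0$ eventually. By (9), $V_s(x_1)$ is bounded above by a negative constant. Theorem 3 gives $\bar v(x_1d_1)<0$ with probability tending to one. Since $\bar v$ is nondecreasing, the check $\bar v(x_-d)<0$ passes throughout $\mathcal C$.

*Part (ii).* By (9) there is a fixed $x_4<x_+$ with $V(x_4)$ bounded below by a positive constant. Let $h^\circ$ attain $v(x_4d_1)$. In Algorithm 1, replace the check on $\underline v$ by
$$|h^\circ|<x_+d\quad\text{and}\quad\hat F(h^\circ)>\Phi^{-1}(1-\alpha/2)\,se(|h^\circ|).$$
The point $h^\circ$ is deterministic, so the level argument applies at every null surface. Along the given sequence, the new check passes with probability tending to one.

*Part (iii).* We have $-1\le V\le V_{s'}\le V_s$ and $V_s(x_-)<0$. By monotonicity and Theorem 1(iii), these profiles are uniformly bounded and locally equicontinuous on $(0,2]$. The estimates $\hat v_s$ and $\hat v_{s'}$ are monotone in $r$. Theorem 3 therefore gives consistency, relative to $|a|$, at the random radii $xd$ for each fixed $x\in(0,2)$.

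Fix $j$ and put $x=t_jx_+$. Uniformly over $\mathcal C$, the $j$th term of (14) at $r=x_+d$, divided by $|a|x_+^2$, is thus at least

$$\frac{V(x)}{x^2}-\frac s{s'-s}\cdot\frac{V_s(x)-V(x)}{x^2}+\psi(x_+)-\psi(x)-o_P(1).\tag{A4}$$

It suffices to show that every subsequence has a further subsequence along which (A4) is bounded away from zero, and positive, for some fixed $j$.

Under (a), pass to a subsequence with $e^\Theta\to x_*\in(x_-,x_+)$, and take $x<x_*$. Eventually $V_s(x)\le0$, while Theorem 1(iii) gives $V(x)\ge x^2/x_*^2-1-o(1)$. For $x$ close to $x_*$, (A4) is therefore close to $\psi(x_+)-\psi(x_*)>0$.

Under (b), the scaled response along the ray is $-1+x+k_0x^2$, where $k_0=d_1^2\,g^\top Hg/(2|a||g|^2)$. The crossing assumption gives $k_0\ge-\psi(x_3)\ge-1/4$. From $a+\frac12\mu x_-^2d_1^2\le v_s(x_-d_1)<0$ we get $\mu\le8|a|/d_1^2$. By Jensen's inequality,
$$\ell_s\ge\frac{|g|}{\mu-g^\top Hg/|g|^2}\ge\frac{d_1}9.$$
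For $x\le1/9$, (7) gives $V_s(x)=V(x)$. Also $V(x)/x^2-\psi(x)\ge k_0$. Hence (A4) is at least $\psi(x_+)-\psi(x_3)-o_P(1)$. ∎

### Proof A.6: Corollaries 2 and 3

If $H=0$, then $\lambda_s=\sigma\sqrt p/s$ and $\ell_s=sd_1/U$. By (7), $V_s(x)=x-1$ for $x\le s/U$, and $V_s(x)=-1+s/(2U)+Ux^2/(2s)$ otherwise. Solving $V_s(x)=0$ gives the stated $\Theta_s$, which exceeds $-\delta$ exactly when $U<sU_\delta$. Condition (b) holds with $x_3=1$, so Theorem 5 gives Corollary 2.

A Gaussian shift experiment can be converted into one with a smaller information matrix by adding independent noise. The design with information $J$ thus lies between the experiments (3) with standard errors $\sigma/\sqrt{c_1}$ and $\sigma/\sqrt{c_2}$. Since $\lambda_s$ depends on $(s,\sigma)$ only through $s/\sigma$, Corollary 3 follows. ∎

### Proof A.7: Theorem 6

**Step 1: polynomial bounds.** A polynomial of degree at most $k$ satisfies $\sup|\nabla f|\le k^2\sup|f|$ on the unit ball (Kellogg, 1928). Bernstein's inequality is the analogue on a sphere. Consider a centered Gaussian polynomial with pointwise standard deviation at most $b$ on either set. A net of size $e^{Cp}$ shows that its supremum and Lipschitz constant are at most $Cb\sqrt p$, with probability tending to one. In particular $Z^\circ$ and its gradient tend to zero uniformly on $|h|\le2$.

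Let $S$ be the unit sphere of $u^\perp$, with uniform probability $dw$. Let $P_j$ be its zonal harmonics, normalized by $P_j(1)=1$. Laplace's integral formula gives $P_j(t)=t^j+O(1/p)$ uniformly on $[-1,1]$.

A *slice* is a set $\{mu+\rho w:w\in S\}$ with $m\ne0$ and $\rho>0$. Write $f_j$ for the harmonic components of $w\mapsto f(mu+\rho w)$. Averaging this function over the rotations fixing $w_0$ produces
$$\sum_jf_j(w_0)P_j(w^\top w_0).\tag{A5}$$
A bounded polynomial in one variable of degree at most $k$ has bounded coefficients, so $\sup|f_j|\le C\sup|f|$.

By invariance, the components $Z^\star_j$ are independent, with covariances $p^{-1}b_j^2P_j(w^\top w')$ for some $b_j\ge0$. On the slice, $p$ times the covariance of $Z^\star$ tends to $\tau^2(m^2+\rho^2w^\top w')^k$. Hence $b_j\to\tau c_j(m,\rho)>0$.

**Step 2: the free-energy bound.** We use the following result (Talagrand, 2006; Chen, 2013). Let $X$ be a centered Gaussian field on a sphere of dimension $p-O(1)$. Suppose its covariance is $p\{\xi(w^\top w')+o(1)\}$ uniformly, where $\xi$ is a polynomial with nonnegative coefficients. Then, for $0\le q<1$ and nondecreasing $x:[0,1]\to[0,1]$ with $x(q)=1$,

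$$\limsup\frac1pE\log\int e^{X}dw\le\frac12\Big\{\int_0^1x\,\xi'+\int_0^q\frac{dt}{\int_t^1x}+\log(1-q)\Big\}.\tag{A6}$$

The $o(1)$ term is harmless by Gaussian interpolation. By the Gaussian Poincaré inequality, $p^{-1}\log\int e^{X+f}dw$ has variance $O(1/p)$, uniformly in deterministic $f$.

Taking $x=1_{[q,1]}$ gives the bound
$$\tfrac12\Big\{\xi(1)-\xi(q)+\frac q{1-q}+\log(1-q)\Big\}.\tag{A7}$$

Next let $\xi=\xi_\theta$, where $\xi_\theta(t)=\sum_{j\ge2}\theta_j^2t^j$, and take $x$ equal to a constant $c$ on $[0,q)$. At $c=1$ the right side of (A6) equals $|\theta|^2/2$, and its derivative in $c$ is $\frac12\{\xi_\theta(q)+q+\log(1-q)\}$. So for $\theta\notin\mathcal R$ the bound can be made strictly less than $|\theta|^2/2$. By continuity in $\theta$, the gap is uniform on compact sets disjoint from $\mathcal R$.

**Step 3: a likelihood ratio.** On a slice define
$$X_\theta(w)=p\sum_{j\ge2}\theta_jZ_j^\star(w)/b_j,\qquad\Delta_w(h)=\operatorname{Cov}\{Z(h),X_\theta(w)\}.$$
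The polynomial $\Delta_w$ is homogeneous of degree $k$, and $\Delta_w(mu+\rho w)=\sum_{j\ge2}b_j\theta_j$.

The uniform mixture of the surfaces $F^{\rm lin}+\Delta_w$ has likelihood ratio $L=\int\exp\{X_\theta(w)-p|\theta|^2/2\}\,dw$ against $F^{\rm lin}$. Under the mixture, $L$ has the law of

$$\tilde L=\int\exp\Big\{X_\theta(w)+p\sum_{j\ge2}\theta_j^2P_j(w^\top w_0)-\frac p2|\theta|^2\Big\}dw\tag{A8}$$

for any fixed $w_0$. The quantity $E\log\tilde L$ is a Kullback–Leibler divergence, so it is nonnegative.

**Step 4: impossibility when $W(\tau)>1$.** Choose a slice and $\theta\in(1-\epsilon)\mathcal R$, for some $\epsilon>0$, at which the objective in (19) exceeds one. The surfaces $F^{\rm lin}+\Delta_w$ have $d_1=1$ and, eventually, $d^*\le e^{-\delta}$. They are therefore null. We show that $\tilde L$ is bounded in probability.

The overlap $t=w^\top w_0$ has density at most $C\sqrt p\,(1-t^2)^{(p-4)/2}$. Since $\theta_2^2<1/2$, the part of (A8) with $|t|\le t_0$ has bounded expectation for a small fixed $t_0$.

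On the subsphere with overlap $t$, the field $X_\theta$ has limiting covariance function $q\mapsto\xi_\theta(t^2+(1-t^2)q)$. Apply (A7) with $q=|t|/(1+|t|)$. Then $p^{-1}$ times the logarithm of the average of $e^{X_\theta}$ over the subsphere is at most
$$\tfrac12\{|\theta|^2-\xi_\theta(|t|)+|t|-\log(1+|t|)\}+o_P(1).$$
This holds uniformly in $t$, by a finite grid in $\arccos t$ and the Lipschitz bound of Step 1.

Since $\xi_\theta(t)\le\xi_\theta(|t|)$, the remaining part of (A8) is at most
$$e^{o_P(p)}\int_{t_0<|t|<1}(1-t^2)^{-2}\exp\Big[\frac p2\{\xi_\theta(|t|)+|t|+\log(1-|t|)\}\Big]dt.$$
This tends to zero, because $\theta\in(1-\epsilon)\mathcal R$.

For any test $\varphi$ and any $K$,
$$E_{\rm mix}(1-\varphi)\le K\,E_{\rm lin}(1-\varphi)+\Pr(\tilde L>K).$$
For a level-$\alpha$ test the left side is at least $1-\alpha$. Taking $K$ large shows that the power cannot tend to one.

**Step 5: a test when $W(\tau)<1$.** Choose $x_1\in(e^{-\delta},1)$ and $\eta>0$ such that the maximum (19), taken over $m^2+\rho^2\le x_1^2$, is less than $1-5\eta$. Take $\eta$ small enough that also
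$$\frac{1+2\eta}{1-2\eta}<\min(x_1e^\delta,e^{\delta/2}).$$
Choose $M$ with $3+\sup_{|h|\le1}|Z^\star|\le M$ with probability tending to one. Take finitely many slices whose parameters form an $\eta/(4Mk^2)$-net of the half-disc of radius $x_1$.

For each slice and a large constant $M'$, the set
$$\mathcal K=\Big\{\theta:|\theta|\le M',\ m+\tau\sum_jc_j\theta_j\ge1-5\eta\Big\}$$
is compact and disjoint from $\mathcal R$. Let $2\gamma>0$ be a common gap from Step 2. Take a finite $\gamma/(2M')$-net of each $\mathcal K$.

Affirm adequacy if all of the following hold.

1. $|\hat F(0)+1|\le\eta$, $\ |\nabla\hat F(0)-u|\le\eta$, $\ \hat F(e^{\delta/2}u)\ge(e^{\delta/2}-1)/2$, and $\sup_{|h|\le1}|\hat F|\le M$.
2. On each slice, $\hat F_0\le-1+m+\eta$ and $\max_w\hat F_1(w)^2\le b_1^2+\eta^2$.
3. For each slice and each $\theta$ in its net,
$$T_\theta:=\frac1p\log\int\exp\Big\{p\sum_{j\ge2}\theta_j\hat F_j(w)/b_j\Big\}dw-\frac{|\theta|^2}2\le-\gamma.$$

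For a bounded deterministic linear function $f_1$, we have $\max_w(f_1+Z_1^\star)^2=\max_wf_1^2+b_1^2+o_P(1)$. Together with Steps 1 and 2, this shows that all checks pass under $F^{\rm lin}$ with probability tending to one.

Now take any sequence of null surfaces. Condition on $Z^\circ$, which we may take to be uniformly $o(1)$ together with its gradient, and put $f=F+Z^\circ$. Suppose the probability of passing stays bounded away from zero along a subsequence.

Check 1 then forces, eventually,
$$|a+1|\le2\eta,\qquad|g-u|\le2\eta,\qquad d^*\le e^{\delta/2},\qquad\sup_{|h|\le1}|f|\le2M.$$
Thus $\Theta<\delta$. Because the surface is null, $d^*\le e^{-\delta}d_1<x_1$. By Kellogg's inequality, some slice in the net contains a point with $f(mu+\rho w_0)\ge-\eta$.

Check 2 forces $f_0\le-1+m+2\eta$ and $f_1(w_0)\le2\eta$ on this slice. Hence $\theta'_j=f_j(w_0)/(\tau c_j)$ defines a point of $\mathcal K$, provided $M'$ was chosen large enough for the bound following (A5). Let $\theta$ be the nearest net point.

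The expectation of $T_\theta$ is convex in $f$ and invariant under rotations of $S$. By Jensen's inequality it does not increase when $f$ is replaced by its average (A5). Comparing with (A8), and using $|P_j|\le1$, gives
$$ET_\theta\ge p^{-1}E\log\tilde L-|\theta||\theta-\theta'|-o(1)\ge-\gamma/2-o(1).$$
Since $\operatorname{Var}T_\theta=O(1/p)$, check 3 fails with probability tending to one. This is a contradiction. The size of the test over the whole null therefore tends to zero. ∎
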